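# The Price of Small Captimes in Utilitarian Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

A prover who knows every runtime distribution can certify that one of $n$ algorithms is $\epsilon$-optimal using small, gap-dependent captimes. Graham, Leyton-Brown and Roughgarden left open whether a configuration procedure can stay within a factor of two of these captimes. We answer this question with a sharp threshold that holds for every continuous utility function. Let $\rho$ be the factor by which utility may fall between the prover's captime and the procedure's. Every $\rho>3/2$ is achievable by an anytime procedure. For $\rho<3/2$ and small $\epsilon$, no procedure has worst-case success probability above $1/n$. For utilities with tail $t^{-\alpha}$, and with short captimes exempt, the factor of two is therefore attainable if $\alpha>\log_2(3/2)$ and unattainable if $\alpha<\log_2(3/2)$. Procedures that only double their captimes attain it for no $\alpha$. We also determine what the guarantee costs. For $\rho>3/2$, $\epsilon\le 1/(40\rho)$ and failure probability $\delta\le 1/100$, the optimal worst-case number of runs is
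$$\Theta\left(\frac{n}{\epsilon^2}\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{(\rho-3/2)^2}\right)\right).$$
For power-law tails with $\alpha\ne1/2$ we give matching bounds on total time as well.

## 1 Introduction

An algorithm configuration procedure decides how many runs to give each candidate algorithm, and how long to wait before abandoning a run. Early procedures with theoretical guarantees made these decisions in order to minimize capped mean runtime (Kleinberg et al., 2017; Weisz et al., 2018). Graham et al. (2023b) instead maximize the expectation of a bounded, decreasing utility $u$ of runtime, an objective justified axiomatically by Graham et al. (2023a).

To judge the captimes of their Utilitarian Procrastination (UP) procedure, they introduce a prover who knows each runtime CDF $F_i$ and each suboptimality gap $\Delta_i$. The prover can convince a skeptic by revealing each $F_i$ only up to
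$$\inf\{\kappa: u(\kappa)(1-F_i(\kappa))<\Delta_i+\epsilon/2\}. \tag{1}$$
Their captime bound for UP has no $\Delta_i$ in it. Their conclusion names twice the quantity (1) as the desired bound, and suggests that a better rule for when to double the captime might improve on UP.

The closest progress is the OUP procedure of Graham and Leyton-Brown (2024), refined by Graham et al. (2025). OUP always runs the algorithm with the largest upper confidence bound, and abandons algorithm $i$ once its sampling and capping errors together drop below $\Delta_i$. For power-law utilities, we regard a bound of some constant times (1) as implicit in that work. These papers do not determine whether the factor two is possible, what the best factor is, or what it costs.

Similar issues arise in the bandit literature. Multi-fidelity best-arm identification (Poiani et al., 2024) trades bias against cost, but its bias bounds are known in advance and it minimizes total cost without restricting individual arms. Safe exploration (Sui et al., 2015; Wang et al., 2022) does restrict individual queries. Wang et al. repeatedly raise each arm's dose to the largest level they can prove safe, and our procedure borrows this principle. Their safety limit is a property of a single arm, whereas (1) depends, through $\Delta_i$, on the unobserved tails of all the other algorithms. With no restriction at all, $\Theta(n\epsilon^{-2}\ln(1/\delta))$ samples are necessary (Mannor and Tsitsiklis, 2004) and sufficient, by Median Elimination (Even-Dar et al., 2006).

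This paper determines how closely the prover can be matched, assuming that $u$ is continuous. We prove three things.

First, there is a threshold. A procedure must be allowed to run past the prover's captime until utility has fallen by a factor of $3/2$, and any larger factor suffices. For the log-Laplace utility in the experiments of Graham et al. (2023b), with the prover's captime floored at 60 seconds, the threshold factor in time is $3/2$. For procedures that only double their captimes, such as UP and OUP, it is $3$. For $u(t)=1/\ln(e+t)$, no constant factor is possible.

Second, if utility may fall by any factor above $2$, our procedure meets a stricter benchmark. This is a captime that every correct procedure must reach, on the given input, for each algorithm it does not return. The constant $2$ is also optimal.

Third, small captimes cost runs, and we find the worst-case trade-off up to constant factors for small $\epsilon$ and $\delta$. For fixed $\delta$, any constant overshoot forces an extra factor of $\ln n$. Matching the run count of Median Elimination requires an overshoot of order $\sqrt{\ln n}$ in utility, and this much is enough.

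## 2 Setup

The utility function $u:[0,\infty)\to[0,1]$ is continuous and non-increasing, with $u(0)=1$ and $u(\infty):=\lim_{t\to\infty}u(t)=0$. Write $u^{-1}(y)=\min\{t\in[0,\infty]:u(t)\le y\}$, so that $u(u^{-1}(y))=y$.

There are $n\ge2$ algorithms and a stream of i.i.d. instances, which can be accessed only by running algorithms on them. Running algorithm $i$ on instance $j$ with captime $\kappa$ takes time $\min(t_{ij},\kappa)$. It reveals the runtime $t_{ij}$ if $t_{ij}\le\kappa$, and otherwise reports a timeout. An *input* specifies the joint distribution of the $n$ runtimes on an instance. We allow infinite runtimes for convenience; in our lower bounds, any sufficiently large finite value can replace $\infty$. Procedures may be adaptive and randomized, and may revisit instances.

Let $T_i$ be the runtime of algorithm $i$ on a random instance, with CDF $F_i$. Define
$$U_i=\mathbb E\,u(T_i),\qquad U_i(\kappa)=\mathbb E\,u(\min(T_i,\kappa)),\qquad w_i(\kappa)=u(\kappa)\big(1-F_i(\kappa)\big).$$
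Let $U^*=\max_iU_i$ and $\Delta_i=U^*-U_i$. Algorithm $i$ is *$\epsilon$-optimal* if $\Delta_i\le\epsilon$. A procedure is *correct* if, on every input, it returns an $\epsilon$-optimal algorithm with probability at least $1-\delta$. Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. We write $K_i$ for the largest captime a procedure uses on algorithm $i$, with $K_i=0$ if it never runs $i$.

**Lemma 1.** *For all $i$ and $s\le\kappa$,*
$$U_i(\kappa)-w_i(\kappa)\le U_i\le U_i(\kappa)\qquad\text{and}\qquad u(s)\big(1-F_i(\kappa)\big)\le w_i(\kappa)+U_i(s)-U_i(\kappa).$$

*Proof.* The first part is Lemma 1 of Graham et al. (2023b): capping affects only runs with $T_i>\kappa$, and raises their utility by at most $u(\kappa)$. For the second, $u(\min(T_i,s))-u(\min(T_i,\kappa))$ is nonnegative, and equals $u(s)-u(\kappa)$ when $T_i>\kappa$. ∎

We use two benchmarks. For $x>0$, the *prover's captime* and the *critical captime* are
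$$\bar\kappa_i(x)=\inf\{\kappa:w_i(\kappa)<\Delta_i+x\},\qquad \tau_i(x)=\inf\{\kappa:U_i(\kappa)\le U^*+x\}.$$
Both are finite and non-increasing in $x$, and Lemma 1 gives $\tau_i(x)\le\bar\kappa_i(x)$. The quantity (1) is $\bar\kappa_i(\epsilon/2)$. The critical captime is necessary on every input, in the following sense.

**Lemma 2.** *For any correct procedure, any input and any $i$, the probability that the procedure returns an algorithm other than $i$ while $K_i<\tau_i(\epsilon)$ is at most $\delta$.*

*Proof.* Take $\kappa<\kappa'<\tau_i(\epsilon)$ and replace $T_i$ by $\min(T_i,\kappa')$. Algorithm $i$ now has expected utility $U_i(\kappa')>U^*+\epsilon$, so it is the only $\epsilon$-optimal algorithm. Executions with $K_i\le\kappa$ are unaffected by the change, so those that return another algorithm have probability at most $\delta$. Let $\kappa\uparrow\tau_i(\epsilon)$. ∎

An *allowance* is a non-decreasing function $\phi:[0,\infty)\to[0,\infty)$. It says how far a procedure may overshoot its benchmark.

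**Definition 1 (frugal).** Let $\lambda\in[1/2,2]$. A procedure is *$(\phi,\lambda)$-frugal* if on every input, with probability at least $1-\delta$, it returns an $\epsilon$-optimal algorithm and
$$K_i\le\phi\big(\bar\kappa_i(\lambda\epsilon)\big)\quad\text{for all }i.$$
We call this event *success*. The procedure is *strongly* $(\phi,\lambda)$-frugal if the same holds with $\tau_i$ in place of $\bar\kappa_i$.

Our lower bounds apply to all frugal procedures, and our procedure is strongly frugal. The open question is the case $\lambda=1/2$, $\phi(t)=2t$. Since $\bar\kappa_i$ can be zero, it is reasonable to add a floor $\kappa_0$ and take $\phi(t)=2\max(t,\kappa_0)$. The case $\lambda=1$ corresponds to Lemma 2.

The threshold depends on an allowance only through its *drop*,
$$\rho(\phi)=\inf\left\{\frac{u(t)}{u(\phi(t))}:u(\phi(t))>0\right\}.$$
For $\rho>1$ define the *canonical allowance* $\phi_\rho(t)=u^{-1}(u(t)/\rho)$. It has drop $\rho$, and $\phi_\rho\le\phi$ whenever $\rho\le\rho(\phi)$.

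Finally, for statements about total time, we say that $u$ has *tail exponent* $\alpha>0$ if $u^{-1}(y)=\Theta(y^{-1/\alpha})$ on $(0,1/2]$. We then write $\nu=\max(0,1/\alpha-2)$.

## 3 Configuration Procedures

Section 3.1 shows that frugality is impossible for small $\epsilon$ when the drop is below $1+\lambda$. Section 3.2 bounds its cost from below when the drop exceeds this threshold by a *slack*
$$\eta=\rho-1-\lambda .$$
Section 3.3 gives a procedure that matches both results. The number of runs and the total time turn out to be of order
$$\mathcal R=\frac{n}{\epsilon^2}\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{\eta^2}\right),\qquad \mathcal T=\frac{n}{\epsilon^{2+\nu}}\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{\rho^{\nu}\eta^2}\right).$$
Hidden constants may depend on $u$ in claims that assume a tail exponent. Otherwise they are absolute unless stated.

### 3.1 A Lower Bound on Captime

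Both lower bounds hide the best algorithm's advantage just beyond some time $K$. We say that an algorithm is *promoted* at the first moment when the procedure either chooses a captime above $K$ for it or returns it.

**Theorem 1.** *Suppose that some $t$ satisfies $u(t)<(1+\lambda)u(\phi(t))$ and $\epsilon<u(\phi(t))$. Then every procedure, however many runs it performs, succeeds with probability at most $1/n$ on some input. In particular, if $\rho(\phi)<1+\lambda$, then for all sufficiently small $\epsilon$ no procedure is $(\phi,\lambda)$-frugal.*

*Proof.* Let $K=\phi(t)$. There are $p\in(0,1)$ and $K'>K$ with
$$p\,u(K')>\epsilon\qquad\text{and}\qquad p\,\big(u(t)-u(K')\big)<\lambda\epsilon. \tag{2}$$
Indeed, the second inequality holds at $p=\epsilon/u(K)$ and $K'=K$. By continuity, we obtain both by increasing first $p$ and then $K'$ slightly.

In input $k$, every algorithm independently finishes at time $0$ with probability $1-p$. With the remaining probability, algorithm $k$ finishes at time $K'$, while any other algorithm never finishes. For $i\ne k$, (2) gives
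$$\Delta_i=p\,u(K')>\epsilon\qquad\text{and}\qquad w_i(t)=p\,u(t)<\Delta_i+\lambda\epsilon .$$
So $i$ may not be returned. Also $\bar\kappa_i(\lambda\epsilon)\le t$, so $i$ may not receive a captime above $K$.

Success on input $k$ therefore requires that $k$ be promoted first. The $n$ inputs are indistinguishable until the first promotion, so their success probabilities sum to at most $1$. ∎

### 3.2 A Lower Bound on Runs

Above the threshold, a procedure can afford to promote the losing algorithms in this construction. We now mix in *decoys*, which are slightly worse and hence may not be promoted. The procedure has to promote many algorithms to find the hidden winner, and must first check that each is not a decoy. This produces a factor of $\ln n$, much as in sequential support recovery (Malloy and Nowak, 2014), even though only one algorithm is returned.

Let $N(s)$ be the number of distinct algorithm–instance pairs that are run with captime at least $s$. The number of runs is at least $N(0)$. If all runtimes are at least $s$, the total time is at least $sN(s)$, even when runs can be paused and resumed.

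**Lemma 3.** *Let $\delta\le1/100$, $0\le s<t<\infty$ and $d=u(s)-u(t)$.*

*(a) If $d\ge8\epsilon$, then for every correct procedure there is an input with all runtimes at least $s$ on which*
$$\mathbb E N(s)\ge\frac{d^2\,n\ln(1/\delta)}{96\,\epsilon^2}.$$

*(b) Suppose $\zeta>0$, $d\ge8\zeta\epsilon$, $u(\phi(t))>2\epsilon$ and $u(t)<(1+\lambda+\zeta)u(\phi(t))$. Then for every $(\phi,\lambda)$-frugal procedure there is an input with all runtimes at least $s$ on which*
$$\mathbb E N(s)\ge\frac{d^2\,n\ln(n/\delta)}{320\,\zeta^2\epsilon^2}.$$

Part (a) is the bound of Mannor and Tsitsiklis (2004), rescaled. Part (b) is the new ingredient. It uses the allowance at a single point $t$, so a floor below $t$ makes no difference. Proofs omitted from this section are in Appendix A.

**Theorem 2.** *Let $\rho\ge1+\lambda$, $\delta\le1/100$ and $\epsilon\le1/(40\rho)$, and consider any $(\phi_\rho,\lambda)$-frugal procedure. If $\eta=0$, its expected number of runs is unbounded over inputs. If $\eta>0$, its worst-case expected number of runs is $\Omega(\mathcal R)$. If moreover $u$ has a tail exponent, its worst-case expected total time is $\Omega(\mathcal T)$.*

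### 3.3 Frugal Procrastination

UP decides whether to raise a captime by looking at estimates at the current captime. Our procedure uses the whole curve $s\mapsto U_i(s)$ up to that captime, which costs no more to estimate.

**Lemma 4.** *Let $u(\kappa)\ge\epsilon/2$, $a\in(0,1]$ and $\beta\in(0,1/2]$. There is a subroutine $\mathrm{Estimate}(i,\kappa,a,\beta)$ that performs $O(a^{-2}\ln(1/\beta))$ runs on fresh instances, with captimes at most $\kappa$, and returns a continuous function $\widehat U_i$ on $[0,\kappa]$. With probability at least $1-\beta$,*
$$|\widehat U_i(s)-U_i(s)|\le a\quad\text{for all }s\in[0,\kappa].$$
*If $u$ has tail exponent $\alpha\ne1/2$, the subroutine can also be made to take total time $O\big(a^{-2}\max(a,\epsilon)^{-\nu}\ln(1/\beta)\big)$.*

Frugal Procrastination (FP) repeatedly picks an algorithm whose upper confidence bound is nearly the largest. That bound is then nearly an upper bound on $U^*$. So any point $s$ at which the algorithm's curve is sufficiently far above the bound must lie below the critical captime. FP finds the largest such $s$ and raises the captime to what the allowance permits at $s$.

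---

**Algorithm 1: Frugal Procrastination**

**Inputs:** algorithms $1,\dots,n$; utility function $u$; parameters $\epsilon,\delta,\lambda$ and $\rho>1+\lambda$.

**Notation:** $a_r=(3/4)^r$. $R$ is the least $r\ge0$ with $a_r\le\eta\epsilon/168$. Also,
$$\beta_r=\frac{\delta\,2^{r-R}}{4n},\qquad \gamma=\frac{\eta\epsilon}{2(\rho-1)},\qquad \mathrm{cap}(s)=u^{-1}\Big(\max\Big\{\frac{u(s)}\rho,\frac\epsilon2\Big\}\Big).$$
At all times, $UCB_i=\widehat U_i(\kappa_i)+a_{r_i}$.

1. For each $i$, set $r_i\gets0$, $\kappa_i\gets\mathrm{cap}(0)$ and $\widehat U_i\gets\mathrm{Estimate}(i,\kappa_i,a_0,\beta_0)$.
2. While some $i$ has $r_i<R$ and $UCB_i\ge\max_kUCB_k-2a_R$, *advance* one such $i$:
   - Let $s$ be the largest point of $[0,\kappa_i]$ with $\widehat U_i(s)\ge UCB_i+\lambda\epsilon+4a_{r_i}$, or $s=0$ if there is none.
   - Set $\kappa_i\gets\max\{\kappa_i,\mathrm{cap}(s)\}$ and $r_i\gets r_i+1$.
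   - Set $\widehat U_i\gets\mathrm{Estimate}(i,\kappa_i,a_{r_i},\beta_{r_i})$.
3. Set $I\gets\{i:r_i=R\}$. For $\ell=1,2,\dots$, while $|I|>1$ (Median Elimination):
   - For each $i\in I$, set $\widehat U_i\gets\mathrm{Estimate}\big(i,\kappa_i,\tfrac\gamma8(\tfrac34)^{\ell-1},\tfrac\delta8 2^{-\ell}\big)$.
   - Keep the $\lceil|I|/2\rceil$ members of $I$ with the largest $\widehat U_i(\kappa_i)$.
4. Return the remaining member of $I$.

---

Call an execution *clean* if every estimate in Steps 1 and 2 has its requested accuracy. This has probability at least $1-n\sum_{r=0}^R\beta_r\ge1-\delta/2$.

**Lemma 5.** *In a clean execution, after Step 1 and after every advance, each $i$ satisfies the following.*

*(a) $\kappa_i\le\phi_\rho(\tau_i(\lambda\epsilon))$.*

*(b) Either $u(\kappa_i)=\epsilon/2$, or $w_i(\kappa_i)\le\dfrac{\lambda\epsilon}{\rho-1}+\dfrac{84\,a_{r_i}}{\rho}$.*

Part (b) shows where the threshold comes from. Apart from sampling error, an advance takes the capping error from $w$ to at most $(w+\lambda\epsilon)/\rho$. This map contracts to $\lambda\epsilon/(\rho-1)$, which is below $\epsilon$ exactly when $\rho>1+\lambda$.

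**Theorem 3.** *Let $0<\eta\le1/\epsilon$. Then FP is strongly $(\phi_\rho,\lambda)$-frugal and always performs $O(\mathcal R)$ runs. If $u$ has tail exponent $\alpha\neq1/2$, it always takes total time $O(\mathcal T)$. In a clean execution, the number of runs is also*
$$O_\eta\Big(\sum_i(\Delta_i+\epsilon)^{-2}\ln\frac{n}{\delta\epsilon}\Big).$$

Theorems 2 and 3 together give the trade-off between captime and cost.

**Corollary 1.** *Let $\rho>1+\lambda$, $\delta\le1/100$ and $\epsilon\le1/(40\rho)$. Among $(\phi_\rho,\lambda)$-frugal procedures, the optimal worst-case expected number of runs is $\Theta(\mathcal R)$. If $u$ has tail exponent $\alpha\ne1/2$, the optimal worst-case expected total time is $\Theta(\mathcal T)$.*

FP takes $\epsilon$ as input, while UP does not. Removing this input leaves the threshold where it is.

**Corollary 2.** *Let $\lambda\in[1/2,1]$ and $\rho(\phi)>1+\lambda$. There is a procedure that is not given $\epsilon$, works in stages, and has the following property with probability at least $1-\delta$. For every $\epsilon\in(0,1)$, at the end of a stage determined by $\epsilon$, it recommends an $\epsilon$-optimal algorithm, and the captimes used so far satisfy $K_i\le\phi(\tau_i(\lambda\epsilon))$ for all $i$. The number of runs up to that point is*
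$$O\Big(\sum_i(\Delta_i+\epsilon)^{-2}\ln\frac n{\delta\epsilon}\,\ln\frac2\epsilon\Big),$$
*with a constant depending on $\lambda$ and $\rho(\phi)$.*

*Proof.* Choose $b\in(1,2]$ and $\rho$ with $1+b\lambda<\rho\le\min\{\rho(\phi),2+b\lambda\}$. In stage $k\ge1$, run FP afresh with accuracy $\epsilon_k=b^{-k}$, failure probability $\delta/(k(k+1))$, and $b\lambda$ in place of $\lambda$. By the proof of Theorem 3, all stages are clean and succeed with probability at least $1-\delta$.

Given $\epsilon$, consider the first stage $k$ with $\epsilon_k\le\epsilon$. Its output is $\epsilon$-optimal. Every stage $\ell\le k$ has $b\epsilon_\ell>\epsilon$, so its captimes are at most $\phi_\rho(\tau_i(b\lambda\epsilon_\ell))\le\phi(\tau_i(\lambda\epsilon))$. Summing the last bound of Theorem 3 over these $O(\ln(2/\epsilon))$ stages gives the run count. ∎

## 4 Examples

Theorem 1 and Corollary 2 reduce the question of which allowances are attainable to computing a drop. In each row of the table below, every $C$ above the listed value is attainable for all $\epsilon$, even against the critical captime. Every $C$ below it is unattainable for small $\epsilon$, even against the prover's captime. The first two rows are the utilities in the experiments of Graham et al. (2023b).

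| Utility | Allowance $\phi(t)$ | $\lambda=1/2$ | $\lambda=1$ |
|---|---|---|---|
| Log-Laplace: $30/t$ for $t\ge60$ | $C\max(t,60)$ | $3/2$ | $2$ |
| Uniform: $\max(0,1-t/60)$ | $C\max(t,1)$ | $62/3$ | $61/2$ |
| $ct^{-\alpha}$ for $t\ge\kappa_0$ | $C\max(t,\kappa_0)$ | $(3/2)^{1/\alpha}$ | $2^{1/\alpha}$ |
| $e^{-t}$ | $t+C$ | $\ln(3/2)$ | $\ln2$ |
| $1/\ln(e+t)$ | $C\max(t,\kappa_0)$, any $\kappa_0$ | $\infty$ | $\infty$ |

In the relevant ranges of $C$, the drops are $C$, $59/(60-C)$, $C^\alpha$, $e^C$ and $1$, respectively. By the third row, the proposed factor of two is attainable for $\alpha>\log_2(3/2)\approx0.585$ and unattainable for $\alpha<\log_2(3/2)$.

**Changing the doubling condition is not enough.** Call a procedure *doubling* if all its captimes lie in $\{1,2,4,\dots\}$. This includes UP and OUP under any doubling condition.

**Corollary 3.** *Let $\lambda\in[1/2,1]$, $C\ge 1$, $\kappa_0\ge1$ and $\phi(t)=C\max(t,\kappa_0)$.*

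*(a) If $C=2$ and some power of two $K>\kappa_0$ has $u(K)>\epsilon$, then no doubling procedure is $(\phi,\lambda)$-frugal.*

*(b) Suppose $u(t)=ct^{-\alpha}$ for $t\ge\kappa_0$. Frugal doubling procedures exist for all $\epsilon$ if $C>2(1+\lambda)^{1/\alpha}$. They do not exist for small $\epsilon$ if $C<2(1+\lambda)^{1/\alpha}$.*

*Proof.* A doubling procedure that is frugal for $\phi$ is also frugal for the allowance $\phi'$ obtained by rounding $\phi$ down to a power of two. Let $K$ be a power of two with $2K/C>\kappa_0$, and let $t$ increase to $2K/C$. Eventually $\phi'(t)=K$, and $u(t)/u(K)$ tends to $u(2K/C)/u(K)$. This limit is $1$ in (a), and is $(C/2)^\alpha$ in (b) for large $K$. Theorem 1 now gives both negative claims.

For the positive claim, use a procedure that is frugal for the factor $C/2$. Simulate each of its runs with the captime rounded up to the next element of $\{1,2,4,\dots\}$. ∎

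**Optimal cost requires growing captimes.** Fix $\delta$ and work in the range of Corollary 1. With no restriction on captimes, the optimal number of runs is $\Theta(n/\epsilon^2)$. As $n$ grows, a frugal procedure can match this if and only if $\rho=\Omega(\sqrt{\ln n})$.

Now suppose $u(t)=ct^{-\alpha}$ for large $t$, with $\alpha\ne1/2$. In the tail, $\phi_\rho$ multiplies time by $C=\rho^{1/\alpha}$. The unrestricted optimal time is $\Theta(n\epsilon^{-2-\nu})$: Lemma 3(a) gives the lower bound, and Step 3 applied to all algorithms, with captime $u^{-1}(\epsilon/2)$ and $\gamma=\epsilon/2$, attains it. A frugal procedure can match this if and only if $\rho^\nu\eta^2=\Omega(\ln n)$. Equivalently,
$$C=\Omega\big((\ln n)^{1/(2\alpha)}\big)\ \text{ for }\alpha>\tfrac12,\qquad C=\Omega(\ln n)\ \text{ for }\alpha<\tfrac12 .$$

## 5 Conclusion

For every continuous utility function, the price of having no prover is a factor of $3/2$ in utility at the captime. Whether this fits within a factor of two in time depends on how quickly utility decays. When it does fit, the improvement requires choosing new captimes from the data, since powers of two are too coarse. Approaching the threshold costs a number of runs that grows as the inverse square of the slack.

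Our matching cost bounds concern the worst case, and we do not claim that the gap-dependent bounds in Theorem 3 and Corollary 2 are optimal. We have not determined the total time for $\alpha=1/2$ or for utilities without a tail exponent. We have also not treated discontinuous utilities.

## A Deferred Proofs

### Proof of Lemma 3

In every input below, the runtimes $t_{ij}$ are independent and at least $s$. A run with captime below $s$ therefore reveals nothing. Imagine drawing $t_{ij}$ in full when the pair is first run with captime at least $s$. The execution is then determined by the procedure's randomness and a sequence of ordinary bandit samples. Let $N_i$ count the samples from algorithm $i$, so that $N(s)=\sum_iN_i$.

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Suppose two inputs differ only in that algorithm $i$ has distribution $P$ in the first and $Q$ in the second. Then for every event $E$ determined by the execution,
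$$\mathbb E[N_i]\,\mathrm{KL}(P\|Q)\ge\mathrm{kl}\big(\Pr(E),{\Pr}'(E)\big). \tag{3}$$
Here $\mathbb E$ and $\Pr$ refer to the first input, $\Pr'$ refers to the second, and $\mathrm{kl}$ is the binary relative entropy. If executions may be infinite, apply the chain rule to the first $m$ samples and let $m\to\infty$ before applying data processing.

The function $\mathrm{kl}$ is jointly convex, and satisfies
$$\mathrm{kl}(g,h)\ge g\ln\tfrac1h-\ln2,\qquad \mathrm{kl}(\tfrac12,\tfrac12\pm x)=-\tfrac12\ln(1-4x^2)\le4x^2\quad(0\le x\le\tfrac14).$$

**Part (a).** Let every runtime be $s$ or $t$ with equal probability. At least $n-1\ge n/2$ algorithms are returned with probability at most $1/2$. Fix such an $i$, and raise its probability of runtime $s$ by $x=2\epsilon/d\le1/4$. It now leads by $2\epsilon$, so it is returned with probability at least $1-\delta$. Applying (3) to the event that $i$ is not returned gives
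$$4x^2\,\mathbb EN_i\ge\tfrac12\ln\tfrac1\delta-\ln2\ge\tfrac13\ln\tfrac1\delta .$$
Summing over these $i$ proves (a).

**Part (b).** Let $K=\phi(t)$, and define promotion with respect to $K$. Since $\epsilon/u(K)<1/2$, the argument for (2) gives $p\le1/2$ and $K'>K$ with
$$p\,u(K')>\epsilon\qquad\text{and}\qquad p\,\big(u(t)-u(K')\big)<(\lambda+\zeta)\epsilon .$$
Put $x=2\zeta\epsilon/d\le1/4$. We use three types of algorithm, with the following runtime probabilities.

| Type | $s$ | $t$ | $K'$ | $\infty$ |
|---|---|---|---|---|
| ordinary | $(1-p)/2$ | $(1-p)/2$ | $0$ | $p$ |
| winner | $(1-p)/2$ | $(1-p)/2$ | $p$ | $0$ |
| decoy | $(1-p)(\frac12-x)$ | $(1-p)(\frac12+x)$ | $0$ | $p$ |

Note that $\mathrm{KL}(\text{ordinary}\,\|\,\text{decoy})\le4x^2$.

*Inputs with one winner.* The winner is the only $\epsilon$-optimal algorithm. A decoy $i$ has
$$\Delta_i=p\,u(K')+(1-p)xd\ge p\,u(K')+\zeta\epsilon,$$
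so $w_i(t)=p\,u(t)<\Delta_i+\lambda\epsilon$. Hence $\phi(\bar\kappa_i(\lambda\epsilon))\le K$. A successful execution therefore promotes the winner and no decoy.

*Inputs with no winner.* Say that $i$ *precedes* $k$ if $i$ is promoted at a time when $k$ has not yet been promoted. On any input consisting of ordinary algorithms and decoys, and for each ordinary $k$,
$$\Pr(k\text{ is promoted and precedes every decoy})\ge1-\delta. \tag{4}$$
To see this, turn $k$ into a winner by replacing its infinite runtimes with $K'$. The execution is unchanged up to the promotion of $k$, so the event in (4) keeps its probability. On the modified input, success implies that event.

*A random input.* Make each algorithm ordinary or a decoy independently, with probability $1/2$ each. For $i\ne k$, let $E_{ik}$ be the event that $i$ precedes $k$ and precedes every decoy other than $i$. Define
$$g_{ik}=\Pr(E_{ik}\mid i\text{ ordinary},\,k\text{ ordinary}),\qquad h_{ik}=\Pr(E_{ik}\mid i\text{ decoy},\,k\text{ ordinary}).$$
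Let $\bar g$ and $\bar h$ be their averages over the $n(n-1)$ ordered pairs.

Suppose $i$ and $k$ are both ordinary and the event in (4) occurs. Then whichever of the two is promoted first precedes the other and every decoy. Hence $g_{ik}+g_{ki}\ge1-\delta$, and
$$\bar g\ge(1-\delta)/2\ge0.495 .$$

Next condition only on $k$ being ordinary. The events $\{i\text{ is a decoy}\}\cap E_{ik}$, for $i\ne k$, have probabilities $h_{ik}/2$. They are disjoint, because each identifies the first decoy to be promoted. Each also excludes the event in (4). Hence $\sum_{i\ne k}h_{ik}\le2\delta$, and
$$\bar h\le\frac{2\delta}{n-1}\le\frac{4\delta}n .$$

*Change of measure.* Fix $i\neq k$ and the types of all algorithms other than $i$, with $k$ ordinary. Then $E_{ik}$ is determined by the execution, so (3) applies when $i$ is changed from ordinary to decoy. Averaging over the remaining types and using convexity,
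$$\mathrm{kl}(g_{ik},h_{ik})\le4x^2\,\mathbb E[N_i\mid i,k\text{ ordinary}]\le16x^2\,\mathbb EN_i .$$
The last step holds because the conditioning event has probability $1/4$. Averaging over ordered pairs and using convexity again,
$$\frac{16x^2}{n}\,\mathbb EN(s)\ge\mathrm{kl}(\bar g,\bar h)\ge0.495\ln\frac n{4\delta}-\ln2\ge\frac15\ln\frac n\delta ,$$
where the last inequality uses $n/\delta\ge200$. Some fixed assignment of types therefore has $\mathbb EN(s)\ge n\ln(n/\delta)/(80x^2)$. Substituting $x=2\zeta\epsilon/d$ proves (b). ∎

### Proof of Theorem 2

Take $t=u^{-1}(4\rho\epsilon)$, so that $u(\phi_\rho(t))=4\epsilon$. For $y\in[20\rho\epsilon,1]$, let $s=u^{-1}(y)$. Then $d=y-4\rho\epsilon\ge4y/5\ge16\rho\epsilon$, so Lemma 3(b) applies for every $\zeta\in(\eta,2\rho]$.

If $\eta=0$, take $y=1$ and let $\zeta\to0$. The expected number of runs is then unbounded.

If $\eta>0$, take $\zeta=2\eta$. On some input with all runtimes at least $u^{-1}(y)$,
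$$\mathbb EN(u^{-1}(y))\ge\frac{y^2\,n\ln(n/\delta)}{2000\,\eta^2\epsilon^2}. \tag{5}$$
Similarly, apply Lemma 3(a) with $t=u^{-1}(4\epsilon)$. For each $y\in[20\epsilon,1]$ it gives such an input with
$$\mathbb EN(u^{-1}(y))\ge\frac{y^2\,n\ln(1/\delta)}{150\,\epsilon^2}. \tag{6}$$
Setting $y=1$ gives the two terms of $\mathcal R$. The larger of them is at least half their sum.

For total time, multiply (5) and (6) by $u^{-1}(y)$. If $\alpha\ge1/2$, take $y=1/2$ in both. If $\alpha<1/2$, then $y^2u^{-1}(y)=\Theta(y^{-\nu})$ for $y\le1/2$, and we take $y=20\rho\epsilon$ in (5) and $y=20\epsilon$ in (6). In either case we obtain the two terms of $\mathcal T$. ∎

### Proof of Lemma 4

Let $G(y)=\Pr(u(T_i)>y)$. Since $u(\min(T_i,s))=\max(u(T_i),u(s))$,
$$U_i(s)=u(s)+\int_{u(s)}^1G(y)\,dy .$$
We define $\widehat U_i$ by substituting a $[0,1]$-valued estimate $\widehat G$ for $G$. This makes $\widehat U_i$ continuous.

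A run at captime $c$ determines whether $u(T_i)>y$ for every $y\ge u(c)$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), the empirical version of $G$ from $m$ samples has uniform error greater than $x$ with probability at most $2e^{-2mx^2}$. So $\lceil\ln(2/\beta)/(2a^2)\rceil$ runs at captime $\kappa$ prove the first claim.

For the time bound we use a standard multilevel allocation (Giles, 2008). Let $z=\max(a,\epsilon)$, and let $L\ge1$ be the least integer with $2^{-L}\le z/2$. Since $\alpha\ne1/2$, we can fix $\theta\in(0,1)$ with
$$\theta^2>\max\big\{1/4,\ 2^{-|2-1/\alpha|}\big\}.$$
For $\ell=1,\dots,L$, put
$$\pi_\ell=\frac{1-\theta}2\big(\theta^\ell+\theta^{L-\ell}\big),\qquad m_\ell=\left\lceil\frac{2\ln(2/(\pi_\ell\beta))}{(2^\ell\pi_\ell a)^2}\right\rceil ,$$
and note that $\sum_\ell\pi_\ell\le1$. Estimate $G$ on the band $[2^{-\ell},2^{1-\ell})\cap[u(\kappa),1]$ from $m_\ell$ runs at captime $\min\{\kappa,u^{-1}(2^{-\ell})\}$. Set $\widehat G=0$ below $2^{-L}$.

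*Accuracy.* By DKW, the error on band $\ell$ is at most $2^\ell\pi_\ell a/2$, except with probability $\pi_\ell\beta$. The band has length at most $2^{-\ell}$. So with probability at least $1-\beta$, the bands together contribute at most $a/2$ to $\int_{u(\kappa)}^1|\widehat G-G|$. The part of $[u(\kappa),1]$ below $2^{-L}$ has length at most $(z-\epsilon)/2\le a/2$. The total error is therefore at most $a$, for all $s\le\kappa$ at once.

*Cost.* Write $M=a^{-2}\ln(1/\beta)$. Bounding $\pi_\ell$ below by each of its two terms gives
$$m_\ell\le1+O\big(M\,\ell\,(2\theta)^{-2\ell}\big)\qquad\text{and}\qquad m_\ell\le1+O\big(M\,(L-\ell+1)\,4^{-\ell}\theta^{-2(L-\ell)}\big).$$
By the first bound, there are $L+O(M)=O(M)$ runs.

A run for band $\ell$ takes time $O(2^{\ell/\alpha})$. The additive $1$s therefore cost $O(z^{-1/\alpha})=O(a^{-2}z^{-\nu})$ in total. If $\alpha>1/2$, the first bound makes the remaining time
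$$O\Big(M\sum_{\ell\ge1}\ell\,\big(2^{1/\alpha-2}/\theta^2\big)^\ell\Big)=O(M).$$
If $\alpha<1/2$, the second bound makes it
$$O\Big(M\,2^{L\nu}\sum_{k\ge0}(k+1)\big(2^{-\nu}/\theta^2\big)^k\Big)=O(Mz^{-\nu}).$$
Both series converge by the choice of $\theta$. ∎

### Proof of Lemma 5

Every value of $\kappa_i$ has the form $\mathrm{cap}(s)$. Hence $u(\kappa_i)\ge\epsilon/2$, as Lemma 4 requires. In a clean execution, $UCB_k\ge U_k(\kappa_k)\ge U_k$ for all $k$. So an algorithm $i$ that is about to advance satisfies
$$UCB_i\ge U^*-2a_R. \tag{7}$$
For such an advance, write $a=a_{r_i}\ge a_R$ for the current accuracy, and $\kappa$ and $\kappa'$ for the old and new captimes.

**Part (a).** Since $\mathrm{cap}(s)\le\phi_\rho(s)$, it suffices to show that each chosen $s$ is at most $\tau_i(\lambda\epsilon)$. This is clear for $s=0$. Otherwise,
$$\begin{aligned}U_i(s)&\ge\widehat U_i(s)-a&&\text{(clean)}\\&\ge UCB_i+\lambda\epsilon+3a&&\text{(choice of }s)\\&>U^*+\lambda\epsilon&&\text{(by (7))}.\end{aligned}$$
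As $U_i(\cdot)$ is non-increasing, $s\le\tau_i(\lambda\epsilon)$.

**Part (b).** Initially, either $u(\kappa_i)=\epsilon/2$ or $w_i(\kappa_i)\le u(\kappa_i)=1/\rho$, so the claim holds.

Now consider an advance. The point $\kappa$ itself fails the inequality that defines $s$. If some point satisfies that inequality, then by continuity the largest such point satisfies it with equality. If none does, then $s=0$ fails it. In both cases,
$$\widehat U_i(s)\le UCB_i+\lambda\epsilon+4a=\widehat U_i(\kappa)+\lambda\epsilon+5a .$$
Since the execution is clean, $U_i(s)-U_i(\kappa)\le\lambda\epsilon+7a$.

If $u(\kappa')=\epsilon/2$ we are done. Otherwise $u(\kappa')\le u(s)/\rho$. Also $u(\kappa)>\epsilon/2$, so the inductive bound on $w_i(\kappa)$ applies. Then
$$\begin{aligned}\rho\,w_i(\kappa')&\le u(s)\big(1-F_i(\kappa)\big)&&(\kappa'\ge\kappa)\\&\le w_i(\kappa)+\lambda\epsilon+7a&&\text{(Lemma 1)}\\&\le\frac{\rho\lambda\epsilon}{\rho-1}+\Big(\frac{84}\rho+7\Big)a&&\text{(induction)}\\&\le\frac{\rho\lambda\epsilon}{\rho-1}+84\cdot\frac34a&&(\rho\ge3/2).\end{aligned}$$
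Dividing by $\rho$ completes the induction. ∎

### Proof of Theorem 3

Step 2 ends after at most $nR$ advances. At that point, any algorithm $k$ with the largest $UCB_k$ has $r_k=R$, so $I$ is nonempty.

*Frugality.* Suppose the execution is clean. Lemma 5(a) gives the required bound on captimes. At the start of Step 3,
$$\max_{i\in I}U_i(\kappa_i)\ge U^*. \tag{8}$$
This follows from Lemma 1 if $I$ contains an optimal algorithm. Otherwise an optimal algorithm $i$ has $r_i<R$ but cannot advance, and so $U^*\le UCB_i<UCB_k-2a_R\le U_k(\kappa_k)$.

For $i\in I$, Lemma 5(b) and the inequality $84a_R\le\eta\epsilon/2$ give
$$w_i(\kappa_i)\le\max\Big\{\frac\epsilon2,\ \frac{(\lambda+\eta/2)\epsilon}{\lambda+\eta}\Big\}=\epsilon-\gamma. \tag{9}$$

For Step 3 we follow Even-Dar et al. (2006). Let $\gamma_\ell=\frac\gamma8(\frac34)^{\ell-1}$ and $\delta_\ell=\frac\delta82^{-\ell}$. In round $\ell$, the quantity $\max_{i\in I}U_i(\kappa_i)$ can fall by more than $2\gamma_\ell$ in only two ways. Either a fixed maximizer's estimate is inaccurate, or the estimates of all retained algorithms are inaccurate.

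The first event has probability at most $\delta_\ell$. The second involves at least half of $I$, so by Markov's inequality it has probability at most $2\delta_\ell$. We have $\sum_\ell2\gamma_\ell\le\gamma$ and $\sum_\ell3\delta_\ell<\delta/2$.

So with overall probability at least $1-\delta$, the execution is clean and, by (8), the returned algorithm $i^*$ has $U_{i^*}(\kappa_{i^*})\ge U^*-\gamma$. Lemma 1 and (9) then give $U_{i^*}\ge U^*-\epsilon$.

*Number of runs.* Since $\eta\epsilon\le1$, we have $R\ge1$ and $a_R\ge\eta\epsilon/224$. In Steps 1 and 2, the number of runs of each algorithm is
$$O\Big(\sum_{r=0}^Ra_r^{-2}\big(\ln\tfrac n\delta+R-r\big)\Big)=O\Big(\frac{\ln(n/\delta)}{\eta^2\epsilon^2}\Big).$$
Let $n_0\le n$ be the initial size of $I$. If round $\ell$ of Step 3 takes place, it involves at most $n_02^{2-\ell}$ algorithms. The number of runs in Step 3 is therefore
$$O\Big(\frac{n_0}{\gamma^2}\sum_{\ell\ge1}\big(\tfrac89\big)^\ell\big(\ell+\ln\tfrac1\delta\big)\Big)=O\Big(\frac{n_0(1+\eta^{-2})}{\epsilon^2}\ln\frac1\delta\Big).$$
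The total is $O(\mathcal R)$.

*Total time.* Since $\rho\le3+\eta$, every call in Steps 1 and 2 has
$$\max(a_r,\epsilon)\ge\max(\eta\epsilon/224,\ \epsilon)\ge\rho\epsilon/227 .$$
By Lemma 4, these steps take $O((\rho\epsilon)^{-\nu})$ times the above bound on their runs. This is the second term of $\mathcal T$.

Step 3 takes time $O\big(n(1+\eta^{-2})\epsilon^{-2-\nu}\ln(1/\delta)\big)$. If $\eta\ge1$, this is of the order of the first term of $\mathcal T$. If $\eta<1$, then $\rho<4$ and it is at most a constant times the second term.

*Dependence on the gaps.* Suppose that algorithm $i$ advances from round $r$ in a clean execution. By (7), Lemma 1 and Lemma 5(b),
$$\Delta_i\le w_i(\kappa_i)+2a_r+2a_R\le\epsilon+60a_r=\epsilon+80a_{r+1}.$$
Also $\epsilon\le224a_R/\eta$ and $a_0=1$. So the final accuracy $a_{r_i}$ of every algorithm is $\Omega_\eta(\Delta_i+\epsilon)$.

Since $R=O_\eta(\ln(2/\epsilon))$, Steps 1 and 2 run algorithm $i$ at most $O_\eta\big((\Delta_i+\epsilon)^{-2}\ln\frac n{\delta\epsilon}\big)$ times. Each of the $n_0$ algorithms entering Step 3 has $\Delta_i+\epsilon=O_\eta(\epsilon)$, so the runs of that step are covered by the same sum. ∎
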